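# Beating Monte Carlo Integration when the Density May Vanish: Sharp Nonasymptotic Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Clémençon and Portier (2018) proved that $n$ i.i.d. points with unknown density $f$ on $\mathbb R^d$ can be weighted so as to integrate every function $\varphi$ of a class $\Phi$ with an error of order $(\log n/n)^{\beta/(\beta+d)}$, when $f$ and the ratios $\varphi/f$ are $\beta$-Hölder. Their theorem also requires that $\Phi$ be of VC type, that its elements share a compact support, and that $f$ be bounded away from zero there. We remove these three requirements and improve the rate. For $\beta>d/2$, we construct weights, using neither $f$ nor $\Phi$, whose expected maximal error is at most of order $\sum_U\min\{P(U),n^{-2\beta/(2\beta+d)}\}$. Here $U$ ranges over the unit cubes meeting the domain of integration and $P(U)=\int_Uf$. A lower bound shows that no estimator does better, whatever the masses $P(U)$. On a bounded domain the rate is thus $n^{-2\beta/(2\beta+d)}$, and Monte Carlo can be beaten if and only if $\beta>d/2$. The method never divides by a density estimate. It relies on $U$-statistics formed from the rare pairs of close points. The bound covers the Gaussian covariate shift example left open by those authors.

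## 1 INTRODUCTION

Integrals must often be computed from points that the user has not chosen and whose distribution is unknown. If the density $f$ of the points were available, importance sampling would give an error of order $1/\sqrt n$. Delyon and Portier [5] found that replacing $f$ by a leave-one-out kernel estimate can give a smaller error. Clémençon and Portier [4] turned this into a finite-sample bound, uniform over a class of integrands, which beats $1/\sqrt n$ when the smoothness $\beta$ exceeds $d$.

Other methods have since been analysed. Integrating a local polynomial fit gives the rate $n^{-\beta/d}$ without any smoothness of $f$, see [8], [9] and [10]. With a known density and a fixed integrand, control variates give $n^{-1/2-\beta/d}$, see [9] and [11]. All these bounds require a density bounded away from zero on the domain of integration. The analysis of balancing weights in [7] relaxes this condition, but still needs a square integrable inverse density. The restriction matters: it excludes the Gaussian application of [4], and both [4, Section 4] and [5, Remark 8] leave its removal open.

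This paper determines what can be achieved under the two smoothness assumptions of [4] alone. The density may vanish on any closed set and have arbitrary tails, and the class may contain every admissible integrand. On a bounded domain, the optimal rate for $\beta>d/2$ is $n^{-2\beta/(2\beta+d)}$, which is polynomially faster than the rate of [4]. This exponent was obtained in [5] for one integrand, a density bounded below and $\beta\ge 3d/2$. When the density does happen to be bounded below, our weights also recover the known rate $n^{-\beta/d}$.

The difficulty lies in regions where the points are too sparse to reveal the shape of $\varphi$ or $f$. A few pairs of points still fall close together there, and they carry enough information on the smooth ratio $\varphi/f$. For a finite sum and a constant ratio, this is the collision principle of [12] and [2]. Here the ratio is an unknown function and the density may take very different orders of magnitude, so a badly conditioned inverse problem has to be solved almost without bias.

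Section 2 recalls the theorem of [4] and describes the new weights. The bounds are stated in section 3 and applied in section 4, and section 5 concludes. The proofs of the lemmas and of the lower bound form the Supplementary Material.

## 2 BACKGROUND

Let $X_1,X_2,\ldots$ be i.i.d. with density $f$ and law $P$. We write $\mathcal I(\varphi)=\int\varphi(x)dx$ and $\|z\|_\Phi=\sup_{\varphi\in\Phi}|z(\varphi)|$. Given $\beta,L>0$, let $\ell$ be the largest integer strictly smaller than $\beta$. The class $\mathcal H_{\beta,L}$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $\ell$ are bounded by $L$, those of order $\ell$ being $(\beta-\ell)$-Hölder with constant $L$. The *unit cubes* are the sets $z+[0,1)^d$, $z\in\mathbb Z^d$. The letter $C$ stands for constants depending only on $(d,\beta,L)$, and
$$r_n=n^{-2\beta/(2\beta+d)}.$$

### 2.1 Integral Approximation by Kernel Smoothing

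The estimator studied in [4] is $n^{-1}\sum_i\varphi(X_i)/\widehat f_{n,i}(X_i)$, where $\widehat f_{n,i}$ is a kernel estimate with bandwidth $h$ computed without $X_i$. The hypotheses are as follows.

**A1** $f\in\mathcal H_{\beta,L}$.

**A2** $\Phi$ is countable, uniformly bounded and of VC type.

**A3** The union $D_\Phi$ of the supports of the elements of $\Phi$ is compact.

**A4** $\lambda=\inf_{D_\Phi}f>0$.

**A5** Every $\varphi\in\Phi$ can be written $\varphi=\psi f$ with $\psi\in\mathcal H_{\beta,L}$.

Under A1–A5 and for admissible $(n,h)$, Theorem 1 of [4] bounds the maximal error, with probability $1-\delta$, by
$$C_\delta\Big\{h^\beta+\frac{|\log h^{d/2}|}{nh^d}\Big\}.\tag{1}$$
The best order of (1) is $(\log n/n)^{\beta/(\beta+d)}$.

### 2.2 An Alternative Based on Close Pairs

For a cube $Q$ of side $t\le1$, set $\langle g,g'\rangle_Q=t^{-d}\int_Qgg'$ and $|g|_Q^2=\langle g,g\rangle_Q$. Polynomials below have degree at most $\ell$. Let $\Pi_Qg(x)=\langle K_Q(x,\cdot),g\rangle_Q$ be the orthogonal projection on polynomials. There are constants $b,c_0,\kappa\ge1$ and an integer $q\ge2$, depending only on $(d,\beta)$, with the following properties.

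* **(P1)** $|K_Q|\le b$ on $Q\times Q$. Hence $\sup_Q|p|\le\sqrt b\,|p|_Q$ for polynomials $p$, and $\sup_Q|\Pi_Qg|\le b\langle|g|,1\rangle_Q$.
* **(P2)** $\sup_Q|g-\Pi_Qg|\le c_0Lt^\beta$ for $g\in\mathcal H_{\beta,L}$.
* **(P3)** If $p,g$ are polynomials, $\langle g,1\rangle_Q=1$ and $\sup_Q|g|\le b$, then $\kappa^{-1}|p|_Q^2\le|pg|_Q^2\le\kappa|p|_Q^2$.
* **(P4)** Pick one point in each of the $q^d$ congruent subcubes of $Q$, and let $T_Q\varphi$ be the least squares polynomial fit to $\varphi$ at these points. Under A1 and A5, $\sup_Q|\varphi-T_Q\varphi|\le Ct^\beta$.

The first two follow from scaling and Taylor's formula. The third follows from compactness, because a product of nonzero polynomials is nonzero. For the fourth, polynomials satisfy $\sup_Q\|\nabla p\|\le Ct^{-1}\sup_Q|p|$. For $q$ large, $\sup_Q|p|$ is therefore at most twice the maximum of $|p|$ over the chosen points. So $T_Q$ reproduces polynomials and has norm at most $2q^{d/2}$ for the supremum norm, and Taylor's formula applies to the $\beta$-Hölder function $\psi f$.

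**Batches.** Put
$$\tau=512\kappa^4b^3,\qquad\theta=\Big(1-\frac1{16\kappa^2}\Big)^{1/2},\qquad m_k=\frac{(1-\theta)\theta^kn}8,$$
and let $k_n$ be the first $k\ge0$ with $m_k\le1$. Cut the sample into consecutive batches with independent Poisson sizes: two batches $\mathcal X,\mathcal X'$ of mean size $m_0$ and, for each $k<k_n$, two batches $\mathcal Y_k,\mathcal Z_k$ of mean size $m_k$. The means add up to at most $n/2$. If the sizes add up to more than $n$, the estimate is set to $0$. Otherwise each unit cube $U$ is treated separately, as follows.

**A space of test functions.** Let $h=2^{-J}$ with $J\in\mathbb N$. The dyadic subcubes of $U$ of side $h$ are called *cells*. Set
$$\eta=c_0Lh^\beta,\qquad\zeta=nh^{d/2}\eta,\qquad Z_h=\sum_{j=0}^J2^{j(d/2-\beta)}.$$
Let $\Pi_j$ be the orthogonal projector of $L_2(U)$ on the functions that are polynomial on each dyadic cube of side $2^{-j}$, and let $\Pi_{-1}=0$. The range $V$ of $\Pi_J$ is equipped with the scalar product $(\cdot,\cdot)_V$ of the norm
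$$\|v\|_V^2=bZ_h\sum_{j=0}^J2^{j(\beta+d/2)}\|(\Pi_j-\Pi_{j-1})v\|_2^2+\zeta^2\|v\|_2^2.$$
For $v\in V$ and $\psi\in\mathcal H_{\beta,L}$,
$$\sup_U|v|\le\|v\|_V,\qquad\zeta\|v\|_2\le\|v\|_V,\qquad\|\Pi_J\psi\|_V\le C(Z_h+\zeta).\tag{2}$$
Indeed, (P1) gives $\sup_U|v|\le\sqrt b\sum_j2^{jd/2}\|(\Pi_j-\Pi_{j-1})v\|_2$, and the Cauchy–Schwarz inequality yields the first bound. The last one holds because $\|(\Pi_j-\Pi_{j-1})\psi\|_2\le C2^{-j\beta}$ by (P2).

**Step 1: interpolation.** A dyadic cube is *full* if each of its $q^d$ subcubes contains a point of $\mathcal X$. In that case $T_Q$ is built on the first such point in each subcube. Let $\mathcal S$ be the family of cells that are not full, and $S$ their union. For $x\in U\setminus S$, let $Q(x)$ be the smallest full dyadic cube containing $x$.

**Step 2: correction on $S$.** Start from the linear form on $V$
$$\rho_0(v)=\frac1{m_0}\sum_{x\in\mathcal X'\cap S}v(x).$$
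At round $k=0,\ldots,k_n-1$, let $\xi_Q$ be the indicator that $\mathcal Y_k$ has at least two points in $Q$, and let $N_Q$ be the number of points of $\mathcal Z_k$ in $Q$. Define
$$\begin{aligned}
\widehat G_k(u,v)&=\tau(u,v)_V+\sum_{Q\in\mathcal S}\xi_Q\langle u,v\rangle_Q,\\
\widehat B_k(u,v)&=\sum_{Q\in\mathcal S:\,N_Q\ge2}\frac1{N_Q(N_Q-1)}\sum_{x\ne y\in\mathcal Z_k\cap Q}u(x)v(x)K_Q(x,y),\\
\widehat F_k(u,\varphi)&=\sum_{Q\in\mathcal S:\,N_Q\ge1}\frac{m_kh^d}{N_Q(N_Q+1)}\sum_{x\in\mathcal Z_k\cap Q}u(x)\varphi(x).
\end{aligned}$$
The function $u_k\in V$ and the next linear form are given by
$$\widehat G_k(u_k,\cdot)=\frac{\rho_k}{4\kappa},\qquad\rho_{k+1}=\rho_k-\tau(u_k,\cdot)_V-\widehat B_k(u_k,\cdot).\tag{3}$$
The estimator is
$$\widehat{\mathcal I}_n(\varphi)=\sum_U\widehat{\mathcal I}_U(\varphi),\qquad\widehat{\mathcal I}_U(\varphi)=\int_{U\setminus S}T_{Q(x)}\varphi(x)\,dx+\sum_{k<k_n}\widehat F_k(u_k,\varphi).\tag{4}$$

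**Remark 1.** (Form of the estimator) *Like the estimator of [4], (4) is a weighted sum $\sum_iw_i\varphi(X_i)$ whose weights involve neither $f$ nor $\Phi$. They are obtained by solving finitely many finite-dimensional linear systems. Averaging over the batch sizes removes the auxiliary randomness and, by Jensen's inequality, does not increase the expected error.*

**Remark 2.** (Mechanism and origins) *The quantity $\rho_0(\Pi_J\psi)$ is close to $\int_S\varphi$, but it cannot be computed because $\psi$ is not observed. The statistics $\widehat B_k(u,\Pi_J\psi)$ and $\widehat F_k(u,\varphi)$ have nearly the same mean, and the second is observed. Each round exchanges a part of the unobserved quantity for an observed one.*

*Several ingredients are borrowed. Step 1 follows [9] and [10]. Pair statistics at very small bandwidths go back to the estimation of $\int f^2$ [3]. Shrinking a residual with a fresh batch at each round is the golfing scheme of [6], and it plays here the role of the higher order bias corrections of [14]. The stability argument in the proof of Lemma 4 is adapted from [13].*

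## 3 NON-ASYMPTOTIC BOUNDS

For a finite or infinite family $\mathcal V$ of unit cubes, let $\Phi_f(\mathcal V)$ be the class of **all** functions $\psi f$, $\psi\in\mathcal H_{\beta,L}$, that vanish outside the cubes of $\mathcal V$. Any class satisfying A5 is contained in such a class, with $\mathcal V$ finite under A3. The error of (4) is continuous in $\psi\in\mathcal H_{\beta,L}$ for locally uniform convergence, so its supremum is measurable.

**Theorem 1.** (Upper bounds) *Suppose that A1 holds and that $\Phi\subset\Phi_f(\mathcal V)$. For all $n\ge1$ and all $h=2^{-J}$ with $nh^{\beta+d}\le2$,*
$$\mathbb E\|\widehat{\mathcal I}_n-\mathcal I\|_\Phi\le C\big(Z_h+nh^{\beta+d/2}\big)\sum_{U\in\mathcal V}\min\Big\{P(U),\frac1{nh^{d/2}}\Big\}.\tag{5}$$
*Moreover, with bandwidths rounded down to a power of $2$, the following holds.*

*(i) If $\beta>d/2$ and $h=n^{-2/(2\beta+d)}$, then*
$$\mathbb E\|\widehat{\mathcal I}_n-\mathcal I\|_\Phi\le C\sum_{U\in\mathcal V}\min\{P(U),r_n\}.\tag{6}$$

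*(ii) If A3 and A4 also hold, the estimator of (i) has expected maximal error at most $C'n^{-\beta/d}$, where $C'$ also depends on $\lambda$ and $D_\Phi$.*

*(iii) If $\beta<d/2$ and $h=n^{-1/d}$, the bound (5) is at most $C|\mathcal V|n^{-\beta/d}$. If $\beta=d/2$, $n\ge2$ and $h=(\log n/n)^{1/d}$, it is at most $C|\mathcal V|\sqrt{\log n/n}$.*

For $\beta>d/2$ and a bounded domain, (5) is at most of order $h^\beta+1/(nh^{d/2})$, to be compared with (1). For every $\beta>0$, the rate obtained under A1, A3 and A5 is polynomially faster than the best rate that (1) gives under A1–A5.

The next result shows that (6) is sharp. In it, an estimator is any measurable function of $(X_i,\varphi(X_i))_{i\le n}$ and of independent auxiliary randomness.

**Theorem 2.** (Lower bounds) *Let $\beta>0$. There are $c,L_0>0$, depending only on $(d,\beta)$, such that the following holds for all $L\ge L_0$, all $n\ge1$ and every estimator $\widehat{\mathcal I}$.*

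*(a) For every family $\mathcal V$ and every probability vector $(\pi_U)$ indexed by the unit cubes, there are a density $f\in\mathcal H_{\beta,L}$ with $P(U)=\pi_U$ for all $U$ and a finite class $\Phi\subset\Phi_f(\mathcal V)$ such that*
$$\mathbb E\|\widehat{\mathcal I}-\mathcal I\|_\Phi\ge c\sum_{U\in\mathcal V}\min\{\pi_U,r_n\}.$$

*(b) There are a density $f\in\mathcal H_{\beta,L}$ supported in $[0,1]^d$ and a single function $\varphi$ satisfying A5 such that $|\widehat{\mathcal I}(\varphi)-\mathcal I(\varphi)|\ge cr_n$ with probability at least $1/4$.*

**Remark 3.** (On the smoothness threshold) *We have $r_n=o(1/\sqrt n)$ exactly when $\beta>d/2$. On a bounded domain and without A4, this condition is therefore necessary and sufficient for beating Monte Carlo uniformly in $f$. By (b), restoring A2 would not improve the rate $r_n$. The order $n^{-\beta/d}$ in (ii) and (iii) is the classical optimal order over a whole Hölder ball [1]. The rate in (ii) is not new. It is included to show that the same weights attain it.*

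**Remark 4.** (On confidence levels) *By Markov's inequality, each bound of Theorem 1 holds with probability $1-\delta$ after division by $\delta$. For a logarithmic dependence, let $g=\lceil8\log(1/\delta)\rceil\le n$, apply (4) to $g$ disjoint subsamples of size $\lfloor n/g\rfloor$, and take the median for each $\varphi$. Each maximal error exceeds four times its mean with probability at most $1/4$. By Hoeffding's inequality, fewer than half of them do so with probability at least $1-\delta$. In case (i) with $\mathcal V$ finite, the maximal error of the median is then at most $C|\mathcal V|(g/n)^{2\beta/(2\beta+d)}$.*

**Remark 5.** (On unbounded domains) *For every integer $R\ge1$, the sum in (6) is at most $(2R)^dr_n+\mathbb P(\|X_1\|_\infty\ge R)$. It therefore tends to zero for every $f$. It is $O(r_n(\log n)^{d/2})$ under Gaussian tails, and $O(r_n^{s/(s+d)})$ if $\mathbb E\|X_1\|^s<\infty$. The latter is $o(1/\sqrt n)$ when $s>d(2\beta+d)/(2\beta-d)$.*

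*Proof of Theorem 1.* The batch sizes add up to more than $n$ with probability at most $e^{-n/6}$. This event contributes at most $Le^{-n/6}\sum_{U\in\mathcal V}P(U)$ to the expected error, which is absorbed by all the stated bounds. We may thus draw the batches from the infinite sequence $(X_i)$ and ignore the cap. They are then independent Poisson processes, with intensities $m_0f$ or $m_kf$.

Cubes outside $\mathcal V$ contribute no error. Fix $U\in\mathcal V$, let $\varphi=\psi f$ and write $\bar\psi=\Pi_J\psi$, so that $|\psi-\bar\psi|\le\eta$ on $U$. Summing (3) over $k$ gives
$$\widehat{\mathcal I}_U(\varphi)-\int_U\varphi=D(\varphi)+M(\psi)+\sum_{k<k_n}E_k(\psi)-\rho_{k_n}(\bar\psi),\tag{7}$$
where
$$\begin{aligned}
D(\varphi)&=\int_{U\setminus S}\big(T_{Q(x)}\varphi(x)-\varphi(x)\big)dx,\qquad M(\psi)=\rho_0(\bar\psi)-\int_S\psi f,\\
E_k(\psi)&=\widehat F_k(u_k,\varphi)-\widehat B_k(u_k,\bar\psi)-\tau(u_k,\bar\psi)_V.
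\end{aligned}$$

For a cell $Q$, put
$$\bar f_Q=\langle f,1\rangle_Q,\qquad f_Q=\Pi_Qf,\qquad\nu_{Q,k}=m_kh^d\bar f_Q,$$
and let $p_{Q,k}$ be the probability that a Poisson variable with mean $\nu_{Q,k}$ is at least $2$. Cells with $\bar f_Q=0$ contain no points and carry no mass, and are left out of all sums. Given $\mathcal X$, define on $V$
$$B_k(u,v)=\sum_{Q\in\mathcal S}p_{Q,k}\frac{\langle uf_Q,vf_Q\rangle_Q}{\bar f_Q^2},\qquad W_k=\tau(\cdot,\cdot)_V+B_k,\qquad G_k=\tau(\cdot,\cdot)_V+\sum_{Q\in\mathcal S}p_{Q,k}\langle\cdot,\cdot\rangle_Q.$$
Since $f\ge0$, (P1) gives $|f_Q|\le b\bar f_Q$ on $Q$. Hence (P3) applies to $f_Q/\bar f_Q$, however small $f$ is, and
$$\kappa^{-1}G_k\le W_k\le\kappa G_k.\tag{8}$$
For a linear form $\rho$ and a positive definite form $W$, write $\|\rho\|_{W^*}=\sup\{\rho(v):W(v,v)\le1\}$. The norm dual to $\|\cdot\|_V$ is denoted by $\|\cdot\|_{V^*}$.

**Interpolation.** The first lemma controls $D$ and shows that the cells of $\mathcal S$ are light.

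**Lemma 1.** *We have $\mathbb E\|D\|_\Phi\le C\min\{P(U),h^\beta\}$ and $\mathbb E\sum_{Q\in\mathcal S}(1+\nu_{Q,0}^2)\le Ch^{-d}$.*

**Empirical process.** Let $\bar\rho(v)=\int_Svf$ and $\varepsilon_U=\min\{P(U),1/(nh^{d/2})\}$.

**Lemma 2.** *The variable $\|\rho_0-\bar\rho\|_{V^*}+\|\rho_0\|_{W_0^*}$ has expectation at most $C\varepsilon_U$. Its conditional expectation given $\mathcal X$ is at most $3P(U)$.*

**Pair statistics.** Both statistics computed from $\mathcal Z_k$ estimate the form $B_k$.

**Lemma 3.** *Given $\mathcal X$, for every fixed $u\in V$,*
$$\begin{aligned}
\mathbb E\|\widehat B_k(u,\cdot)-B_k(u,\cdot)\|_{V^*}^2&\le2b^3G_k(u,u),\\
\mathbb E\|\widehat F_k(u,\cdot\,f)-B_k(u,\cdot)\|_{V^*}^2&\le CG_k(u,u),\\
\eta\,\mathbb E\widehat F_k(|u|,f)&\le C\zeta\,G_k(u,u)^{1/2}.
\end{aligned}$$

**Residuals.** The recursion (3) contracts faster than the batches shrink. This is why no logarithm appears in (6).

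**Lemma 4.** *Given $\mathcal X$ and $\mathcal X'$, we have $\mathbb E\|\rho_k\|_{W_k^*}\le\theta^k\|\rho_0\|_{W_0^*}$ for $k\le k_n$, and $\mathbb E\,G_k(u_k,u_k)^{1/2}\le\theta^k\|\rho_0\|_{W_0^*}$ for $k<k_n$.*

**Derivation of the bounds.** Let $Z=Z_h+nh^{\beta+d/2}$. By (2), $\|\bar\psi\|_V+\zeta\le CZ$. Since $Z\ge1$ and $Z/(nh^{d/2})\ge h^\beta$, we also have $\min\{P(U),h^\beta\}\le Z\varepsilon_U$. Now
$$\begin{aligned}
|M(\psi)|&\le\|\bar\psi\|_V\|\rho_0-\bar\rho\|_{V^*}+\eta P(U),\\
|E_k(\psi)|&\le\|\bar\psi\|_V\Big(\|\widehat F_k(u_k,\cdot\,f)-\widehat B_k(u_k,\cdot)\|_{V^*}+\tau\|u_k\|_V\Big)+\eta\widehat F_k(|u_k|,f).
\end{aligned}$$
Lemma 2 gives $\mathbb E\sup_\psi|M(\psi)|\le CZ\varepsilon_U$. As $\mathcal Z_k$ is independent of $(\mathcal X,u_k)$, Lemmas 2–4 give
$$\mathbb E\sup_\psi|E_k(\psi)|\le CZ\,\mathbb E\,G_k(u_k,u_k)^{1/2}\le CZ\theta^k\varepsilon_U.$$
Finally, $\sum_Qp_{Q,k_n}\le m_{k_n}\le1$, so $W_{k_n}(v,v)\le(\tau+\kappa)\|v\|_V^2$. Therefore
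$$\mathbb E\sup_\psi|\rho_{k_n}(\bar\psi)|\le CZ\,\mathbb E\|\rho_{k_n}\|_{W_{k_n}^*}\le CZ\varepsilon_U.$$
Together with Lemma 1, these estimates bound the expected supremum of (7) by $CZ\varepsilon_U$. Summing over $U$ proves (5). Assertions (i) and (iii) follow, because $Z_h$ is of order $1$, $1+\log(1/h)$ or $h^{\beta-d/2}$ according as $\beta>d/2$, $\beta=d/2$ or $\beta<d/2$.

For (ii), we may take $\mathcal V$ finite and $n$ so large that $f\ge\lambda/2$ on every cell meeting $D_\Phi$. A dyadic cube of side $t$ inside such a cell fails to be full with probability at most $q^de^{-c'nt^d}$, where $c'>0$ depends on $(d,\beta,\lambda)$. Since $nh^d$ grows like a power of $n$, all these cells are full outside an event whose probability decays faster than any power of $n$. That event is determined by $\mathcal X$. The argument above, with the second assertion of Lemma 2, bounds the conditional expected error given $\mathcal X$ by $C|\mathcal V|$, so the event is negligible.

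On its complement, $\varphi$ vanishes on $S$ and the error on $U$ equals $D(\varphi)$. Only cells meeting $D_\Phi$ contribute to it. For $x$ in such a cell and dyadic $t\le h$, the side $t(x)$ of $Q(x)$ exceeds $t$ only if the dyadic cube of side $t$ containing $x$ is not full. Hence $\mathbb E\,t(x)^\beta\le C'n^{-\beta/d}$, and (P4) concludes the proof. □

## 4 APPLICATION TO COVARIATE SHIFT IN REGRESSION

**Prediction quality in a covariate region.** The diagnostic tool of [4, Section 4] evaluates a predictor $g$ under a Gaussian test density $\phi_{\mu,\Gamma}$, using training covariates with unknown density $f$. With $m(x)=\mathbb E[Y\mid X=x]$, one component of its error is the integration error for
$$\varphi_{\mu,g}=\phi_{\mu,\Gamma}\,(g-m)^2.$$
These functions violate A3 and A4, so the theorem of [4] does not apply to them.

**Gaussian designs.** Let $f$ be the $\mathcal N(a,I_d)$ density, let the eigenvalues of $\Gamma$ lie in $(0,1)$, and let $\mu$ range over a bounded set. Suppose that, for some $\beta>d/2$, the $\beta$-Hölder norm of $g-m$ on the ball of radius $R$ grows at most polynomially in $R$, uniformly over the predictors considered. The ratio $\phi_{\mu,\Gamma}/f$ and its derivatives have Gaussian decay, so A1 and A5 hold for some $L$. Theorem 1 and Remark 5 give, for $n\ge2$ and without trimming,
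$$\mathbb E\sup_{\mu,g}\big|\widehat{\mathcal I}_n(\varphi_{\mu,g})-\mathcal I(\varphi_{\mu,g})\big|=O\big(r_n(\log n)^{d/2}\big).$$
Since the bound is uniform, $g$ may be fitted on the same sample. The one-dimensional version of the toy model of [4] has $m(x)=x^2\mathbb I\{x>0\}$ and $\Gamma=1/2$. For affine predictors with bounded coefficients one can take $\beta=2$, and the rate is $n^{-4/5}\sqrt{\log n}$. As in [4], the bound does not concern the component due to the regression noise.

## 5 CONCLUSION

Smoothness of the density and of the importance ratios suffices for integration faster than Monte Carlo, on bounded domains and under moment conditions on unbounded ones. For $\beta>d/2$, the optimal maximal error has been determined up to constants for every distribution of mass among the unit cubes. It is attained by weights computed from the points alone.

These weights differ from those of [4]. They are tuned to $(\beta,L)$, and their constants were chosen for the proof and not for practical use. For $\beta\le d/2$, optimality over the whole class is obtained on bounded domains only, and up to a factor $\sqrt{\log n}$ at $\beta=d/2$.

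## References

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *J. Complexity*, 31(4):502–516, 2015. Russian original, 1959.

[2] L. Beretta and J. Tětek. Better sum estimation via weighted sampling. In *Proceedings of SODA*, 2022.

[3] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A*, 50:381–393, 1988.

[4] S. Clémençon and F. Portier. Beating Monte Carlo integration: a nonasymptotic study of kernel smoothing methods. In *Proceedings of AISTATS*, PMLR 84, 2018.

[5] B. Delyon and F. Portier. Integral approximation by kernel smoothing. *Bernoulli*, 22(4):2177–2208, 2016.

[6] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 57(3):1548–1566, 2011.

[7] D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Ann. Statist.*, 49(6):3206–3227, 2021.

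[8] H. Holzmann and A. Meister. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494, 2024.

[9] D. Krieg, E. Novak, and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.*, 91:2715–2738, 2022.

[10] D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 44(3), 2024.

[11] R. Leluc, F. Portier, J. Segers, and A. Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151, 2023.

[12] R. Motwani, R. Panigrahy, and Y. Xu. Estimating sum by weighted sampling. In *Proceedings of ICALP*, 2007.

[13] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 360:1055–1063, 2022.

[14] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421. IMS, 2008.

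[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 1

By (P4), $\|D\|_\Phi\le Ch^\beta\operatorname{vol}(U\setminus S)$. A cell $Q$ is full with probability at most $\nu_{Q,0}$, so
$$\mathbb E\operatorname{vol}(U\setminus S)\le\min\{1,nh^dP(U)\}.$$
The first claim follows from $nh^{\beta+d}\le2$.

Let $Q'$ be one of the $q^d$ subcubes of a cell $Q$. By (P2) and the equivalence of norms on polynomials,
$$\langle f,1\rangle_{Q'}\ge\langle|f_Q|,1\rangle_{Q'}-\eta\ge c_1\bar f_Q-\eta$$
for some $c_1=c_1(d,\beta)>0$. Since $m_0h^d\eta\le2c_0L$, the mean number of points of $\mathcal X$ in $Q'$ is at least $q^{-d}(c_1\nu_{Q,0}-2c_0L)$. Hence
$$\mathbb P(Q\in\mathcal S)\le C\exp(-c_1q^{-d}\nu_{Q,0}).$$
Thus $(1+\nu_{Q,0}^2)\,\mathbb P(Q\in\mathcal S)\le C$, and there are $h^{-d}$ cells. □

### B Proof of Lemma 2

By (2), point evaluations have $V^*$-norm at most $1$. Given $\mathcal X$, both $\mathbb E\|\rho_0\|_{V^*}$ and $\|\bar\rho\|_{V^*}$ are therefore at most $P(U)$. Since $\|\cdot\|_{W_0^*}\le\|\cdot\|_{V^*}$, the second claim follows.

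The variance formula for Poisson sums gives
$$\mathbb E\big[\|\rho_0-\bar\rho\|_{V^*}^2\mid\mathcal X\big]\le\frac{P(S)}{m_0}=\frac1{m_0^2}\sum_{Q\in\mathcal S}\nu_{Q,0}.$$
By (P1) and the Cauchy–Schwarz inequality,
$$|\bar\rho(v)|\le\frac{\sqrt b}{m_0}\sum_{Q\in\mathcal S}\nu_{Q,0}|v|_Q\le\frac{\sqrt b}{m_0}\Big(\sum_{Q\in\mathcal S}\frac{\nu_{Q,0}^2}{p_{Q,0}}\Big)^{1/2}G_0(v,v)^{1/2}.$$
We have $p_{Q,0}\ge\min\{\nu_{Q,0}^2,1\}/(2e)$. By (8) and Lemma 1, both $\mathbb E\|\rho_0-\bar\rho\|_{V^*}^2$ and $\mathbb E\|\bar\rho\|_{W_0^*}^2$ are then at most $C/(n^2h^d)$. The triangle inequality and the second claim give the first. □

### C Proof of Lemma 3

We drop the index $k$ and set $|u|_p^2=\sum_{Q\in\mathcal S}p_Q|u|_Q^2\le G(u,u)$. Since $\sqrt{p_Q}\le\nu_Q\le nh^d\bar f_Q$, we have for all $v\in V$
$$\sum_{Q\in\mathcal S}p_Q\frac\eta{\bar f_Q}|u|_Q|v|_Q\le\zeta h^{d/2}\sum_{Q\in\mathcal S}\sqrt{p_Q}\,|u|_Q|v|_Q\le|u|_p\,\zeta\|v\|_2.\tag{9}$$

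**Means.** Given $N_Q$, the points in $Q$ are i.i.d. with density $f/(h^d\bar f_Q)$. Also $\mathbb E[\mathbb I\{N_Q\ge1\}/(N_Q+1)]=p_Q/\nu_Q$. Consequently
$$\mathbb E\widehat B(u,v)=\sum_{Q\in\mathcal S}p_Q\frac{\langle uv,ff_Q\rangle_Q}{\bar f_Q^2},\qquad\mathbb E\widehat F(u,vf)=\sum_{Q\in\mathcal S}p_Q\frac{\langle uv,f^2\rangle_Q}{\bar f_Q^2}.$$
From $|f-f_Q|\le\eta$, $|f_Q|\le b\bar f_Q$ and (P1),
$$|\langle uv,ff_Q-f_Q^2\rangle_Q|\le b\eta\bar f_Q|u|_Q|v|_Q,\qquad|\langle uv,f^2-f_Q^2\rangle_Q|\le b(1+b)\eta\bar f_Q|u|_Q|v|_Q.$$
By (9) and (2), the two means differ from $B(u,\cdot)$ in $V^*$-norm by at most $b|u|_p$ and $b(1+b)|u|_p$ respectively.

The formula for $\mathbb E\widehat F$ remains valid with $|u|$ in place of $u$. As $f\le L$, it gives
$$\mathbb E\widehat F(|u|,f)\le\sqrt b\,L\sum_{Q\in\mathcal S}p_Q|u|_Q/\bar f_Q.$$
Inequality (9) with $v=1$ proves the third claim.

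**Variances.** The cells contribute independent terms in the Hilbert space $V^*$, so each variance is at most the sum of the second moments of these terms. The term of $\widehat B(u,\cdot)$ attached to $Q$ has norm at most $b^{3/2}|u|_Q\mathbb I\{N_Q\ge2\}$. The variance is thus at most $b^3|u|_p^2$, which proves the first claim.

Since $f\le b\bar f_Q+\eta$ on $Q$, the term of $\widehat F(u,\cdot\,f)$ attached to $Q$ has norm at most
$$\sqrt b\,|u|_Q\,(b\nu_Q+\zeta h^{d/2})\,\frac{\mathbb I\{N_Q\ge1\}}{N_Q+1}.$$
Moreover,
$$\nu_Q^2\,\mathbb E\frac{\mathbb I\{N_Q\ge1\}}{(N_Q+1)^2}\le2\nu_Q^2\,\mathbb E\frac{\mathbb I\{N_Q\ge1\}}{(N_Q+1)(N_Q+2)}=2\,\mathbb P(N_Q\ge3)\le2p_Q.$$
The variance is therefore at most $C(|u|_p^2+\zeta^2\|u\|_2^2)\le CG(u,u)$, which proves the second claim. □

### D Proof of Lemma 4

Condition on all the batches used before round $k$ and drop the index $k$. Then $\rho$ is fixed, the $\xi_Q$ are independent Bernoulli variables with means $p_Q$, and $\mathbb E\widehat G=G$. Let $z=4\kappa u$, so that $\widehat G(z,\cdot)=\rho$, and let $a=\mathbb E\rho(z)=\mathbb E\widehat G(z,z)$.

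**Stability.** Fix $Q\in\mathcal S$. Let $z^0$ and $z^1$ be the solutions obtained by forcing $\xi_Q$ to $0$ and to $1$, and let $\widehat G^0$ be the form with $\xi_Q=0$. The difference $v=z^0-z^1$ satisfies $\widehat G^0(v,\cdot)=\langle z^1,\cdot\rangle_Q$. By (2),
$$|v|_Q^2\le\tau\|v\|_V^2\le\widehat G^0(v,v)\le|z^1|_Q|v|_Q.$$
Hence $|z|_Q\le2|z^1|_Q$, whatever the value of $\xi_Q$. As $z^1$ is independent of $\xi_Q$,
$$p_Q\,\mathbb E|z|_Q^2\le4p_Q\,\mathbb E|z^1|_Q^2=4\,\mathbb E\big[\xi_Q|z|_Q^2\big].$$
Summing over $Q$ gives $\mathbb EG(z,z)\le4a$.

This implies $a\le\|\rho\|_{G^*}(4a)^{1/2}$, that is, $a\le4\|\rho\|_{G^*}^2$. Conversely, $\rho(z)=\sup_v\{2\rho(v)-\widehat G(v,v)\}$, and taking expectations gives $a\ge\|\rho\|_{G^*}^2$. With (8), we obtain
$$a\ge\kappa^{-1}\|\rho\|_{W^*}^2,\qquad\mathbb EG(u,u)\le\frac a{4\kappa^2}\le\|\rho\|_{W^*}^2.\tag{10}$$

**Contraction.** By (8) and (10),
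$$\begin{aligned}
\mathbb E\|\rho-W(u,\cdot)\|_{W^*}^2&=\|\rho\|_{W^*}^2-2\,\mathbb E\rho(u)+\mathbb EW(u,u)\\
&\le\|\rho\|_{W^*}^2-\frac a{2\kappa}+\frac a{4\kappa}\le\Big(1-\frac1{4\kappa^2}\Big)\|\rho\|_{W^*}^2.
\end{aligned}$$
The batch $\mathcal Z_k$ is independent of $u$, and $\|\cdot\|_{W^*}^2\le\tau^{-1}\|\cdot\|_{V^*}^2$. Lemma 3 and (10) give
$$\mathbb E\|\widehat B(u,\cdot)-B(u,\cdot)\|_{W^*}^2\le\frac{2b^3}\tau\|\rho\|_{W^*}^2=\frac{\|\rho\|_{W^*}^2}{(16\kappa^2)^2}.$$
Since $\rho_{k+1}=\rho-W(u,\cdot)-(\widehat B-B)(u,\cdot)$,
$$\mathbb E\|\rho_{k+1}\|_{W_k^*}\le\Big(1-\frac1{8\kappa^2}+\frac1{16\kappa^2}\Big)\|\rho_k\|_{W_k^*}=\theta^2\|\rho_k\|_{W_k^*}.$$

**Change of batch size.** A Poisson count with mean $\theta\nu$ is obtained from one with mean $\nu$ by keeping each point with probability $\theta$. Hence $p_{Q,k+1}\ge\theta^2p_{Q,k}$ and $W_{k+1}\ge\theta^2W_k$, so that
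$$\mathbb E\|\rho_{k+1}\|_{W_{k+1}^*}\le\theta\|\rho_k\|_{W_k^*}.$$
Iterating proves the first claim, and the second follows from (10). □

### E Proof of Theorem 2

The proof combines the birthday argument used for finite sums in [12] with Assouad's reduction, see [15].

**Construction.** Take disjoint closed cubes $R,R'\subset(0,1)^d$. Let $g$ be a smooth density supported in $R'$. Let $\chi$ be smooth, compactly supported in $(0,1)^d$, equal to $1$ on $R$ and to $0$ on $R'$. Let $H$ be the smallest even integer with $H^{2\beta+d}\ge2n^2$, so that $H^{-\beta}\ge c_2r_n$ for some $c_2(d,\beta)>0$. Split $R$ into $N=H^d$ congruent cubes. Place inside the $j$-th one a density $g_j$, obtained by rescaling a fixed smooth compactly supported density. The same symbols denote the translates of these functions to any unit cube.

Set $a_U=\min\{\pi_U,H^{-\beta}\}$. Independently for each $U$, draw $t_U$ uniformly in $\{1,2\}$, and then a uniform subset $\Lambda_U$ of $\{1,\ldots,N\}$ of size $t_UN/2$. On $U$, let
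$$f=(\pi_U-a_U)g+\frac{a_U}{|\Lambda_U|}\sum_{j\in\Lambda_U}g_j.$$
Then $P(U)=\pi_U$. The $g_j$ have disjoint supports and Hölder norms of order $NH^\beta$, so $f\in\mathcal H_{\beta,L_0}$ for some $L_0(d,\beta)$.

Choose a finite family $\mathcal V'\subset\mathcal V$ carrying at least half of $\sum_{U\in\mathcal V}a_U$. For $\sigma\in\{-1,1\}^{\mathcal V'}$, let $\psi_\sigma=\sigma_Ut_U\chi$ on each $U\in\mathcal V'$, and $\psi_\sigma=0$ elsewhere. After increasing $L_0$, we have $\varphi_\sigma=\psi_\sigma f\in\Phi_f(\mathcal V)$, and
$$\mathcal I(\varphi_\sigma)=\sum_{U\in\mathcal V'}\sigma_Ut_Ua_U.$$
At a sample point $X_i$ lying in $U\in\mathcal V'$, almost surely
$$\varphi_\sigma(X_i)=\sigma_U\frac{2a_U}N\sum_{j=1}^Ng_j(X_i).$$
This expression involves neither $t_U$ nor $\Lambda_U$. So all the estimates $\widehat{\mathcal I}(\varphi_\sigma)$ are functions of the sample points and the auxiliary randomness alone.

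**Testing one cube.** Generate each point by first choosing its cube, and whether it comes from $g$ or from one of the $g_j$. The law of these choices does not depend on the $t_U$ or the $\Lambda_U$. Suppose that $k$ points come from the $g_j$ in a given cube $U$. Their labels $j$ fail to be distinct with probability at most $k(k-1)/N$. If the labels are distinct, they are uniform over injective $k$-tuples, for either value of $t_U$.

Since $\mathbb E\,k(k-1)\le n^2a_U^2$, the laws of the sample given $t_U=1$ and given $t_U=2$ are within total variation distance $n^2a_U^2/N\le1/2$. Any estimator $\widehat t_U$ therefore satisfies
$$\mathbb P(\widehat t_U\ne t_U)\ge1/4.\tag{11}$$

**Conclusion.** Let $\widehat t$ minimise $\max_\sigma|\widehat{\mathcal I}(\varphi_\sigma)-\sum_U\sigma_Ut'_Ua_U|$ over $t'\in\{1,2\}^{\mathcal V'}$. By the triangle inequality,
$$\sum_{U\in\mathcal V'}a_U|\widehat t_U-t_U|\le2\max_\sigma|\widehat{\mathcal I}(\varphi_\sigma)-\mathcal I(\varphi_\sigma)|.$$
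By (11), the maximal error has expectation at least $\sum_{U\in\mathcal V}a_U/16$ on average over the construction. The same bound then holds for at least one realisation, which proves (a).

For (b), put all the mass on $U=[0,1)^d$ and take $\sigma_U=1$. The integral equals $t_UH^{-\beta}$, so an error smaller than $H^{-\beta}/2$ identifies $t_U$. By (11), for some realisation the error is at least $c_2r_n/2$ with probability at least $1/4$. □
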